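\documentclass{article}
\usepackage[letterpaper,textheight=9in,textwidth=5.5in,top=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,times}
\allowdisplaybreaks
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cum}{cum}

\title{Polynomial-Time Link Prediction with Overlapping Patches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stochastic Patching Process of Fan et al.\ describes a $D$-dimensional array of side $N$ by $K$ overlapping patches, which are contiguous only in an unknown ordering of each axis. A regular grid may need nearly $K^D$ blocks to approximate the same array. We show that an efficient algorithm can exploit the shorter description. For fixed $D\ge2$ and uniformly sampled entries,
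\[
n_*=N^{D/2}\min\{K^{1/D},N^{1/2}\}+K
\]
observations, times a polynomial in $\log N$ and $1/\varepsilon$, suffice to estimate the link probabilities to mean squared error $\varepsilon$ in polynomial time. This holds for the nonlinear relational model of Fan et al.\ with arbitrary rates. It also holds for an arbitrary array, as excess error over the best bounded sum of $K$ patches. Polynomial predictors of polylogarithmic degree need $n_*$ observations, up to logarithmic factors, even for a regular grid with $K$ blocks. For probability matrices that are sums of $K\le N$ patches, a second algorithm attains error $\min\{K,\sqrt N\}/N$ from $N^2$ observations. This again matches the low-degree lower bound, both up to logarithmic factors.
\end{abstract}

%==========================================================
\section{Introduction}
%==========================================================

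Relational models based on stochastic partitions explain an array by a few rectangular blocks, once the nodes on each axis are suitably ordered. The infinite relational model~\cite{kemp}, the Mondrian process~\cite{roy} and the rectangular tiling process~\cite{nakano} obtain their blocks by cutting. The Stochastic Patching Process (SPP) of Fan et al.~\cite{spp}, later developed into the rectangular bounding process~\cite{rbp}, attaches patches that may overlap. The argument for patches is parsimony. The evidence comes from link prediction experiments, using a sampler over patches and orderings that has no running-time guarantee.

This leaves open whether fewer blocks mean fewer observations for an algorithm that must finish in polynomial time. With unlimited computation, about $N+K$ observations suffice for $K$ patches on an array of side $N$. Existing efficient methods can view the array in two ways. As a $D$-dimensional tensor of rank $K$, it is completed from about $KN^{D/2}$ observations under additional conditions~\cite{bm,ms}. As a regular grid, it can have nearly $K^D$ blocks, even if a constant error is tolerated (Proposition~\ref{p:grid}). Both views give up much of the parsimony.

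We prove that at any fixed accuracy, and up to logarithmic factors,
\begin{equation}\label{e:nstar}
n_*(N,K)=N^{D/2}\min\{K^{1/D},N^{1/2}\}+K
\end{equation}
uniformly sampled observations suffice in polynomial time. For example, if $D=3$ and $K=N$, then $n_*$ is of order $N^{11/6}$, whereas the two views above give $N^{5/2}$ and $N^3$. No condition is placed on the shapes, separation or overlap of the patches. The array need not follow the model, since the algorithm competes with the best bounded sum of $K$ patches (Theorem~\ref{t:agnostic}).

The algorithm never searches for the orderings. It works in three steps: (1) a spectral method finds subspaces for the coarse scales of each axis; (2) a semidefinite program extends them to the fine scales, until no partition of the axis can explain what is left; (3) only those products of scales that $K$ patches can occupy are retained.

We then turn to relational modeling. The same sample size suffices for the SPP relational model, whose nonlinear link destroys additivity (Theorem~\ref{t:spp}). For matrices that are sums of $K\le N$ patches, we obtain error $\min\{K,\sqrt N\}/N$ from $N^2$ observations, up to logarithmic factors (Theorem~\ref{t:rate}). Finally, low-degree polynomials cannot improve on this rate, or on~\eqref{e:nstar}, by more than logarithmic factors (Theorem~\ref{t:lower}). The hard instances for~\eqref{e:nstar} are regular grids with $K$ blocks. In this sense the flexibility of overlapping patches costs almost no additional data. Low-degree bounds are standard evidence of computational hardness, but they do not prove it for all polynomial-time algorithms.

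%==========================================================
\section{Preliminaries}
%==========================================================

\subsection{Estimation in Partition Models}

Most of the theory concerns regular grids. Their minimax rates are attained by exhaustive least squares~\cite{glmz}. Efficient methods include singular value thresholding~\cite{chatterjee,xu}, whose error for a fully observed matrix of rank $K$ is $K/N$, and neighborhood smoothing~\cite{zlz}, which gives about $N^{-1/2}$ for piecewise Lipschitz graphons. Tensor block models are clustered in~\cite{han} under a separation condition. Low-degree lower bounds for estimation originate with Schramm and Wein~\cite{sw}. They were developed for block models in~\cite{lg,egv,cmsw}, where a change of behavior at $\sqrt N$ classes already appears. To our knowledge, the polynomial-time sample size was not previously determined for overlapping patches, or for Mondrian partitions or tilings with $K$ blocks.

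We use several existing ideas. The spectral step follows the unfolding method of Montanari and Sun~\cite{ms}. The semidefinite step combines a variant of the Peng--Wei relaxation~\cite{pw} with the energy increment of Frieze and Kannan~\cite{fk}. Scales are combined as in sparse grids~\cite{smolyak}. The link function is handled by Frank--Wolfe steps~\cite{fw} on the matching loss~\cite{ahw}. The matrix algorithm alternates two approximate projections, a scheme due to Hegde, Indyk and Schmidt~\cite{his}.

\subsection{Notation}

The dimension $D\ge2$ is fixed, $N$ exceeds a constant depending on $D$, and $L=\lceil\log_2N\rceil$. Constants $c$, $C$ and $O(1)$ may depend on $D$. Accuracy parameters $\varepsilon,\gamma$ lie between $N^{-O(1)}$ and $1/2$. An event holds \emph{with high probability} (w.h.p.) if its failure probability can be made smaller than any fixed power of $1/N$ by adjusting constants. Our algorithms take polynomially many steps, so all such events may be assumed to hold together. Running times count arithmetic operations and eigendecompositions.

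Functions on $[N]^j$ carry the inner product $\langle u,v\rangle=N^{-j}\sum_xu(x)v(x)$ and the associated norm $\|\cdot\|$. An $N\times N$ matrix can act on any one axis of an array, and operators on different axes commute. All projections are orthogonal, and $P_V$ projects onto $V$. A partition of $[N]$ defines the projection that averages over its classes. The set $\cB_m$ consists of these projections for partitions with at most $m$ classes, together with $0$.

\subsection{Three Known Results}

\begin{theorem}[Matrix Bernstein inequality~\cite{tropp}]\label{t:bern}
Let $S_1,\dots,S_b$ be i.i.d.\ matrices with at most $N^D$ rows and columns. Suppose that $\|S_1\|_\op\le R$, and that $\E S_1S_1^\top$ and $\E S_1^\top S_1$ have operator norm at most $v$. Then w.h.p.
\[
\Big\|\frac1b\sum_sS_s-\E S_1\Big\|_\op\le C\big(\sqrt{vL/b}+RL/b\big).
\]
\end{theorem}

\begin{theorem}[Schild, Rao and Srivastava~\cite{srs}]\label{t:srs}
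For every weighted graph on $n$ vertices, the entrywise absolute value of the transfer impedance matrix has operator norm $O(\log^2n)$.
\end{theorem}

For a multigraph with unit weights, this matrix is the projection onto the cut space. Merging parallel edges into a weighted edge leaves the norm in question unchanged. Given two partitions of $[N]$, regard each $i\in[N]$ as an edge joining its two classes. The cut space of this bipartite multigraph is the span of all the class indicators. Write $|X|$ for the entrywise absolute value of $X$, take $\Lambda=CL^2$, and define the convex set
\[
\cX_m=\{X=X^\top:\ 0\preceq X\preceq I,\ \tr X\le m,\ \||X|\|_\op\le\Lambda\}.
\]
Then $\cX_m$ contains $\cB_m$. It also contains the projection onto the sum of the ranges of any two members of $\cB_{m/2}$.

\begin{theorem}[Low-diameter partitions~\cite{bartal,ckr}]\label{t:ldd}
Given at most $N$ points $w_i$ in a normed space and $\Delta>0$, one can sample in polynomial time a partition into sets of diameter at most $\Delta$ that separates each pair $i,j$ with probability at most $CL\|w_i-w_j\|/\Delta$.
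\end{theorem}

%==========================================================
\section{Patch Arrays}
%==========================================================

Let $\cP_K$ be the set of arrays of the form
\[
g(x)=\sum_{k=1}^K\omega_k\prod_{d=1}^D\one\big[\pi_d(x_d)\in I_k^{(d)}\big],\qquad x\in[N]^D,
\]
where the $\pi_d$ are permutations of $[N]$, the $I_k^{(d)}$ are intervals, and the rates $\omega_k$ are real. We write $\cP_K^+$ when the rates are nonnegative. An array that is constant on the $K$ blocks of a regular grid, a Mondrian partition or a rectangular tiling belongs to $\cP_K$.

An \emph{observation} of $f:[N]^D\to[0,1]$ is a pair $(x,y)$, with $x$ uniform on $[N]^D$ and $y\sim\mathrm{Bernoulli}(f(x))$. Observations are independent, and the algorithms are given $K$. Propositions~\ref{p:coarse}--\ref{p:core} allow more generally any label $y\in[-1,1]$ with $\E[y\mid x]=f(x)$. A batch of $b$ observations gives the empirical array $Y=(N^D/b)\sum_sy_s\one_{x_s}$. Its noise $Z=Y-f$ satisfies
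\begin{equation}\label{e:noise}
\E\langle Z,\varphi\rangle=0,\qquad \E\langle Z,\varphi\rangle^2\le\|\varphi\|^2/b
\end{equation}
for every fixed $\varphi$. Every step below uses fresh batches.

For $0\le a\le L$, let $B_{d,a}\in\cB_{2^a}$ average along axis $d$ over the level sets of $i\mapsto\lceil2^a\pi_d(i)/N\rceil$. These partitions are nested, and $B_{d,L}=I$. Put $B_{d,-1}=0$, and write $|a|=\sum_da_d$ for a multi-index. The algorithms do not know these operators. The analysis relies on the following property (see Appendix for the proofs of all propositions).

\begin{proposition}\label{p:corner}
If $g\in\cP_K$, $\|g\|_\infty\le1$ and $a\in\{-1,\dots,L\}^D$, then
\[
\Big\|\prod_d(I-B_{d,a_d})g\Big\|^2\le16^DK2^{-|a|}.
\]
\end{proposition}

Thus a patch array has little detail that is fine on all axes at once. It can still have fine detail on each axis separately, and this defeats regular grids.

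\begin{proposition}\label{p:grid}
For every $k\ge2$ there is $q=O(\log k)$ with the following property. If $kq$ divides $N$, some $f\in\cP^+_{Dkq^2}$ with entries in $[0,1]$ has $\|f-g\|^2\ge1/(16D^2)$ for every $g$ that is constant on the blocks of a regular grid with at most $(k/2)^D$ blocks. The classes of the grid may be arbitrary subsets of the axes.
\end{proposition}

%==========================================================
\section{Prediction without the Orderings}
%==========================================================

On each axis we construct nested subspaces $V_0\subseteq V_1\subseteq\cdots$, with $\dim V_a$ roughly $2^a$. Write $Q_a=I-P_{V_a}$. We do not require $V_a$ to be close to the range of the true $B_{d,a}$. We require only that the residual $Q_af$ be nearly annihilated by \emph{every} $B\in\cB_{2^a}$, a condition that can be enforced from data.

\subsection{Coarse Scales}

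\begin{proposition}\label{p:coarse}
Fix an axis and $0\le a_0\le L$. From $(L/\gamma)^{O(1)}N^{D/2}2^{a_0}$ observations one can compute in polynomial time subspaces $V_0\subseteq\dots\subseteq V_{a_0}$, with $\dim V_a\le6\cdot2^a/\gamma^2$, such that w.h.p.\ $\|BQ_af\|\le\gamma$ for all $a\le a_0$ and all $B\in\cB_{2^a}$.
\end{proposition}

The subspaces are leading eigenspaces of an estimated Gram matrix. Their cost is proportional to $2^{a_0}$, so this method is too expensive for the fine scales.

\subsection{Fine Scales}

\begin{proposition}\label{p:fine}
Fix an axis. Suppose we are given a subspace $U\subseteq\R^N$, a projection $\Pi$ of rank $M\ge1$ on the functions of the other axes, an array $h$, and $E\in[N^{-2},1]$. Assume that $u=\Pi(f-h)$ has $\|u\|^2\le E$. From $(L/\gamma)^{O(1)}N\sqrt M/E$ observations one can compute in polynomial time subspaces $U\subseteq V_0\subseteq\dots\subseteq V_L=\R^N$ such that w.h.p., for all $a$,
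\[
\dim V_a\le\dim U+16\cdot2^a/\gamma^4,\qquad
\max_{X\in\cX_{2^a}}\langle XQ_au,Q_au\rangle\le\gamma^2E .
\]
\end{proposition}

Here the cost does not depend on the scale. The constraint on $|X|$ makes entrywise accuracy of the Gram matrix sufficient. Moreover, a violating $X$ need not be rounded to a partition, because its leading eigenvectors can be added to the subspace directly.

\subsection{Combining the Scales}

\begin{proposition}\label{p:core}
Let $K\le N^{O(1)}$. From $(L/\varepsilon)^{O(1)}n_*(N,K)$ observations one can compute in polynomial time a subspace $S$ of arrays and $\hat u\in S$ such that w.h.p.
\[
\|\hat u-P_Sf\|\le\varepsilon,\qquad
|\langle f-P_Sf,g\rangle|\le\varepsilon\|g\|_\infty\quad\text{for all }g\in\cP_K .
\]
\end{proposition}

When $K^{1/D}$ is below about $\sqrt N$, we use Proposition~\ref{p:coarse} up to scale $K^{1/D}$. By Proposition~\ref{p:corner}, the part of $f$ that is finer than this on every axis is irrelevant. Every remaining part is coarse on some axis. This reduces the rank $M$ in Proposition~\ref{p:fine} enough to make the fine scales of the other axes affordable.

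Now put $w=f-P_Sf$ and take $g\in\cP_K$ with $\|g\|_\infty\le1$. Then
\[
\|w\|^2=\langle w,f\rangle\le\langle w,f-g\rangle+\varepsilon\le\tfrac12\|w\|^2+\tfrac12\|f-g\|^2+\varepsilon .
\]
Since $\|f-\hat u\|^2\le\|w\|^2+\varepsilon^2$, replacing $\varepsilon$ by $\varepsilon/3$ gives our first main result.

\begin{theorem}\label{t:agnostic}
Let $K\le N^D$ and $1/N\le\varepsilon\le1/2$. There is a polynomial-time algorithm that, from $(L/\varepsilon)^{O(1)}n_*(N,K)$ observations of an arbitrary $f:[N]^D\to[0,1]$, returns $\hat f$ such that w.h.p.
\[
\|\hat f-f\|^2\le\inf\{\|g-f\|^2:\ g\in\cP_K,\ \|g\|_\infty\le1\}+\varepsilon .
\]
\end{theorem}

%==========================================================
\section{Application to Relational Modeling}
%==========================================================

\subsection{SPP Relational Model}

In the model of~\cite{spp}, the link probabilities are $f=\sigma(g)$, where $g\in\cP_K^+$ and $\sigma(t)=\tanh((t+e^{-6})/2)$. We set $\sigma(t)=\sigma(0)$ for $t<0$. Then $\sigma$ is nondecreasing and $1$-Lipschitz, takes values in $[0,1]$, and satisfies $1-\sigma(t)\le2e^{-t}$. Crossing patches interact through $\sigma$, so $f$ need not lie in $\cP_K$. However, Proposition~\ref{p:core} makes no assumption on the array to which it is applied. We can therefore use it on successive residuals $f-\sigma(h)$ (see Appendix for the proof).

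\begin{theorem}\label{t:spp}
Let $K\le N^D$ and $1/N\le\varepsilon\le1/2$. Suppose that $f=\sigma(g)$ for some $g\in\cP_K^+$, with no bound on the rates. From $(L/\varepsilon)^{O(1)}n_*(N,K)$ observations, a polynomial-time algorithm returns $\hat f$ with $\|\hat f-f\|^2\le\varepsilon$ w.h.p.
\end{theorem}

\subsection{A Sharp Rate for Matrices}

Let $D=2$. To reach polynomially small error without paying a large power of $1/\varepsilon$, we halve the error repeatedly. This requires the current estimate to remain simple. Call a matrix $A$ \emph{$\kappa$-tame}, for $\kappa\ge1$, if for every integer $m\ge1$ there are $B,B'\in\cB_m$ with
\[
\rank\big((I-B)A\big)\le\kappa/m,\qquad\rank\big(A(I-B')\big)\le\kappa/m .
\]
The next proposition improves a tame estimate. The one after it restores tameness without using any data.

\begin{proposition}\label{p:head}
Let $\theta$ and $h$ be $\kappa$-tame, with $h$ and $\kappa\le N^{O(1)}$ known. Suppose that $\|f-h\|^2\le E$ and $\|f-\theta\|^2\le\gamma^2E$ for a known $E\in[N^{-2},1]$. From $(L/\gamma)^{O(1)}(N^{3/2}+\kappa)/E$ observations one can compute in polynomial time $\tilde h$ with $\|f-\tilde h\|^2\le CL^2\gamma E$ w.h.p.
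\end{proposition}

\begin{proposition}\label{p:tail}
Suppose we are given $\kappa$, $e\in[N^{-2},1]$, and a matrix $\tilde h$ with $\|\tilde h\|\le2$. Assume that $\|\tilde h-\theta\|^2\le e$ for some $\kappa$-tame $\theta$. A randomized polynomial-time algorithm finds w.h.p.\ a $CL^7\kappa$-tame matrix $h$ with $\|h-\tilde h\|^2\le CL^{16}e$.
\end{proposition}

The tameness of the output depends only on that of $\theta$, so it does not deteriorate over the iterations.

\begin{theorem}\label{t:rate}
Let $D=2$, let $K,n\le N^2$, and let $f\in\cP_K$ have entries in $[0,1]$. From $n$ observations, a polynomial-time algorithm returns $\hat f$ such that w.h.p.
\[
\|\hat f-f\|^2\le L^{O(1)}\min\Big\{\frac{KN}{n},\ \frac{N^{3/2}}{n}+\sqrt{\frac Kn}\Big\}.
\]
In particular, for $n=N^2$ and $K\le N$ the error is at most $L^{O(1)}\min\{K,\sqrt N\}/N$.
\end{theorem}

\begin{proof}
We run whichever of two algorithms has the smaller guarantee, and return $0$ if both guarantees exceed $1$. The first bound is the usual one for the best rank-$K$ approximation of $Y$; it follows from~\eqref{e:svd} in the Appendix with $p=N$ and $\delta=0$.

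For the second bound, take $\kappa=2^J\in[\sqrt{Kn},2\sqrt{Kn})$ and set
\[
\theta=\sum_{a\in\{0,\dots,L\}^2,\ |a|\le J}\ \prod_{d=1}^2(B_{d,a_d}-B_{d,a_d-1})f .
\]
The omitted terms are orthogonal, and Proposition~\ref{p:corner} bounds the squared norm of each by $CK/\kappa$. Hence $\|f-\theta\|^2\le CL^2\kappa/n$. Only terms with $a_2\le J-j-1$ survive in $(I-B_{1,j})\theta$, so its rank is at most $\kappa/2^{j+1}$. The same holds for columns. Taking $j=\min\{\lfloor\log_2m\rfloor,L\}$ shows that $\theta$ is $\kappa$-tame.

Put $\gamma=cL^{-18}$ and $E_*=L^{C_*}(N^{3/2}+\kappa)/n$, with $c$ small and then $C_*$ large. We maintain a $CL^7\kappa$-tame $h$ with $\|f-h\|^2\le E$, starting from $h=0$ and $E=1$. While $E\ge E_*$, we have $\|f-\theta\|^2\le\gamma^2E$. Proposition~\ref{p:head}, with parameter $CL^7\kappa$, gives $\tilde h$ within squared distance $CL^2\gamma E$ of both $f$ and $\theta$. Proposition~\ref{p:tail}, with parameter $\kappa$, then gives a new $CL^7\kappa$-tame $h$ with
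\[
\|f-h\|^2\le CL^{18}\gamma E\le E/2 .
\]
We halve $E$ and repeat. There are $O(L)$ rounds. Together they use at most $L^{O(1)}(N^{3/2}+\kappa)/E_*\le n$ observations.
\end{proof}

\subsection{Lower Bounds}

A \emph{predictor of degree $\ell\ge1$} estimates $f(x_0)$ by a polynomial of degree at most $\ell$ in the labels $y_1,\dots,y_n$. Its coefficients may be arbitrary functions of the positions $x_0,\dots,x_n$. Its risk under a prior on $f$ is its expected squared error, with $x_0$ uniform and independent of everything else.

\begin{proposition}\label{p:low}
Let $2\le k=2^r\le\sqrt N$. Suppose that $\phi:\mathbb F_2^r\to[-\frac12,\frac12]$ has Fourier coefficients $|\hat\phi(\chi)|=\delta/\sqrt k$ for all $\chi\ne0$. Draw all $z_d(i)\in\mathbb F_2^r$ independently and uniformly, and put
\[
f(x)=\tfrac12+\tfrac12\phi\big(z_1(x_1)+\dots+z_D(x_D)\big).
\]
If $4n\delta^2\le kN^{D/2}/(4\ell)^{D+2}$, every predictor of degree $\ell$ has risk at least $\delta^2/10$.
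\end{proposition}

\begin{theorem}\label{t:lower}
(a) Let $4^D\le K\le N^D$ and $n\le c\,n_*(N,K)/\ell^{D+2}$. There is a prior on regular-grid arrays, with at most $K$ blocks and entries in $\{\frac14,\frac34\}$, under which every predictor of degree $\ell$ has risk at least $1/40$.

(b) Let $D=2$, $K\ge3$ and $n=N^2$. There is a prior on matrices in $\cP_K^+$ with entries in $[0,1]$ under which every predictor of degree $\ell$ has risk at least $c\min\{K,\sqrt N\}/(\ell^4N)$.
\end{theorem}

\begin{proof}
(a) Suppose the first term of~\eqref{e:nstar} is the larger one. Let $k$ be the largest power of $4$ not exceeding $\min\{K^{1/D},\sqrt N\}$. Apply Proposition~\ref{p:low} to $\phi(w)=\frac12(-1)^{w_1w_2+\dots+w_{r-1}w_r}$, for which $\delta=1/2$.

Otherwise split each axis evenly into $\lfloor K^{1/D}\rfloor$ intervals, and give the blocks independent uniform values in $\{\frac14,\frac34\}$. Each block has measure at most $4^D/K$. For small $c$, the block of $x_0$ is unobserved with probability at least $3/4$. Every predictor then has risk at least $3/64$.

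(b) Let $k$ be the largest power of $2$ not exceeding $\min\{K-1,\sqrt N\}$. Apply Proposition~\ref{p:low} with $\delta^2=k/(4(4\ell)^4N)$ and $\phi(w)=\delta\sqrt k\,\one[w=0]$. The resulting $f$ is a sum of $k+1$ patches.
\end{proof}

The arrays in (a) lie in both $\cP_K$ and $\sigma(\cP_K^+)$, so (a) matches Theorems~\ref{t:agnostic} and~\ref{t:spp}. Part (b) is the bound of Luo and Gao~\cite{lg}, derived here for our sampling model. It matches the last assertion of Theorem~\ref{t:rate}.

%==========================================================
\section{Conclusion}
%==========================================================

At fixed accuracy and up to logarithmic factors, $K$ overlapping patches in unknown orderings can be learned in polynomial time from the number of observations that low-degree predictors already need for a regular grid with $K$ blocks. The results assume independent uniform sampling. The algorithms return link probabilities and do not recover the patches, and their logarithmic factors are too large for practical use. We matched the full error rate for additive matrices with $K\le N$ and $n=N^2$. The best dependence on the accuracy remains open in general.

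{\small
\begin{thebibliography}{99}
\bibitem{ahw} P.~Auer, M.~Herbster, and M.~K. Warmuth. Exponentially many local minima for single neurons. In \emph{NIPS}, 1995.
\bibitem{bm} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In \emph{COLT}, 2016.
\bibitem{bartal} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem{ckr} G.~Calinescu, H.~Karloff, and Y.~Rabani. Approximation algorithms for the 0-extension problem. In \emph{SODA}, 2001.
\bibitem{chatterjee} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Annals of Statistics}, 43, 2015.
\bibitem{cmsw} B.~Chin, E.~Mossel, Y.~Sohn, and A.~S. Wein. Stochastic block models with many communities and the Kesten--Stigum bound. In \emph{COLT}, 2025.
\bibitem{egv} B.~Even, C.~Giraud, and N.~Verzelen. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.
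\bibitem{rbp} X.~Fan, B.~Li, and S.~A. Sisson. Rectangular bounding process. In \emph{NeurIPS}, 2018.
\bibitem{spp} X.~Fan, B.~Li, Y.~Wang, Y.~Wang, and F.~Chen. Stochastic patching process. arXiv:1605.06886, 2016.
\bibitem{fw} M.~Frank and P.~Wolfe. An algorithm for quadratic programming. \emph{Naval Research Logistics Quarterly}, 3, 1956.
\bibitem{fk} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \emph{Combinatorica}, 19, 1999.
\bibitem{glmz} C.~Gao, Y.~Lu, Z.~Ma, and H.~H. Zhou. Optimal estimation and completion of matrices with biclustering structures. \emph{Journal of Machine Learning Research}, 17, 2016.
\bibitem{han} R.~Han, Y.~Luo, M.~Wang, and A.~R. Zhang. Exact clustering in tensor block model: statistical optimality and computational limit. \emph{Journal of the Royal Statistical Society B}, 84, 2022.
\bibitem{his} C.~Hegde, P.~Indyk, and L.~Schmidt. Approximation algorithms for model-based compressive sensing. \emph{IEEE Transactions on Information Theory}, 61, 2015.
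\bibitem{kemp} C.~Kemp, J.~B. Tenenbaum, T.~L. Griffiths, T.~Yamada, and N.~Ueda. Learning systems of concepts with an infinite relational model. In \emph{AAAI}, 2006.
\bibitem{lg} Y.~Luo and C.~Gao. Computational lower bounds for graphon estimation via low-degree polynomials. \emph{Annals of Statistics}, 52, 2024.
\bibitem{ms} A.~Montanari and N.~Sun. Spectral algorithms for tensor completion. \emph{Communications on Pure and Applied Mathematics}, 71, 2018.
\bibitem{nakano} M.~Nakano, K.~Ishiguro, A.~Kimura, T.~Yamada, and N.~Ueda. Rectangular tiling process. In \emph{ICML}, 2014.
\bibitem{pw} J.~Peng and Y.~Wei. Approximating K-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, 18, 2007.
\bibitem{roy} D.~M. Roy and Y.~W. Teh. The Mondrian process. In \emph{NIPS}, 2009.
\bibitem{srs} A.~Schild, S.~Rao, and N.~Srivastava. Localization of electrical flows. In \emph{SODA}, 2018.
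\bibitem{sw} T.~Schramm and A.~S. Wein. Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50, 2022.
\bibitem{smolyak} S.~A. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. \emph{Doklady Akademii Nauk SSSR}, 148, 1963.
\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.
\bibitem{xu} J.~Xu. Rates of convergence of spectral methods for graphon estimation. In \emph{ICML}, 2018.
\bibitem{zlz} Y.~Zhang, E.~Levina, and J.~Zhu. Estimating network edge probabilities by neighbourhood smoothing. \emph{Biometrika}, 104, 2017.
\end{thebibliography}
}

\section*{Proof for Proposition~\ref{p:corner}}

\begin{proof}
Apply $I-B_{d,a_d}$ to the indicator of one side of a patch. If $a_d\ge0$, the result is supported on the at most two classes containing its endpoints. Each class has at most $\lceil N2^{-a_d}\rceil\le2N2^{-a_d}$ elements, so the support has measure at most $4\cdot2^{-a_d}$. This bound is trivial for $a_d=-1$.

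Thus $\prod_d(I-B_{d,a_d})g$ is supported on a set of measure at most $4^DK2^{-|a|}$. Each factor at most doubles the supremum norm, so the entries are bounded by $2^D$.
\end{proof}

\section*{Proof for Proposition~\ref{p:grid}}

\begin{proof}
Choose words $w_1,\dots,w_k\in\{0,1\}^q$ of weight $q/2$ and pairwise distance at least $q/4$, with $q=O(\log k)$. For instance, append to each word of a Gilbert--Varshamov code its complement. Split $[N]$ into $qk$ equal intervals, labeled lexicographically by $(\beta,\alpha)\in[q]\times[k]$. With axes indexed cyclically, set
\[
f(x)=\frac1D\sum_dw_{\alpha(x_d)}\big(\beta(x_{d+1})\big).
\]
A level set of $\beta$ is one interval and a level set of $\alpha$ is a union of $q$ intervals. Hence $f\in\cP^+_{Dkq^2}$.

Consider the slices $f_i,f_j$ along axis $d$, with $\alpha(i)\ne\alpha(j)$. Then $D(f_i-f_j)$ is the sum of $(w_{\alpha(i)}-w_{\alpha(j)})(\beta(x_{d+1}))$ and a function of $\alpha(x_{d-1})$. The two terms are independent, even when $D=2$, and the first has mean zero. So $\|f_i-f_j\|^2\ge1/(4D^2)$.

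Some axis of the grid has $m\le k/2$ classes; let $B$ average over them. Draw $i$ uniformly, and $j$ uniformly from the class of $i$. Then $\alpha(i)=\alpha(j)$ has probability at most $m/k\le1/2$. Therefore
\[
\|f-g\|^2\ge\|(I-B)f\|^2=\tfrac12\E\|f_i-f_j\|^2\ge1/(16D^2).\qedhere
\]
\end{proof}

\section*{Proof for Proposition~\ref{p:coarse}}

\begin{proof}
Unfold arrays along the chosen axis into $N\times M$ matrices, where $M=N^{D-1}\ge N$, and let $|\cdot|_2$ be the unnormalized Euclidean norm. Let $F$ be the unfolding of $f$ and $G=FF^\top/(NM)$. Then $\tr G\le1$ and $\|Af\|^2=\tr(AGA^\top)$ for every $A$.

Put $\zeta=\gamma^22^{-a_0}/4$. Take two batches $Y=F+Z$ and $Y'=F+Z'$ of size $b=\lceil C_0L\sqrt{NM}/\zeta\rceil$, with $C_0$ large. Let $\hat G$ be the symmetric part of $YY'^\top/(NM)$. We claim that w.h.p.
\begin{equation}\label{e:rel}
|v^\top(\hat G-G)v|\le\tfrac12v^\top(G+\zeta I)v\quad\text{for all }v .
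\end{equation}

Let $T$ be a fixed $N\times M$ matrix with columns $t_z$. Apply Theorem~\ref{t:bern} to the matrices $y\,e_it_z^\top$, where $(i,z)$ is the observed position. Both second moments have norm at most $\|T\|_\op^2/M$, so
\begin{equation}\label{e:ZT}
\frac{\|ZT^\top\|_\op}{NM}\le C\Big(\|T\|_\op\sqrt{\frac{L}{bM}}+\frac Lb\max_z|t_z|_2\Big).
\end{equation}

First take $T=(G+\zeta I)^{-1/2}F$. Here $\|T\|_\op\le\sqrt{NM}$ and $|t_z|_2\le\sqrt{N/\zeta}$, so~\eqref{e:ZT} is at most $\sqrt\zeta/8$. It follows that
\[
\frac{|v^\top ZF^\top v|}{NM}\le\frac{\sqrt\zeta}8\,|v|_2\,|(G+\zeta I)^{1/2}v|_2\le\frac18v^\top(G+\zeta I)v .
\]
The same bound holds for $Z'$.

Next condition on $Z'$ and take $T=Z'$. Theorem~\ref{t:bern} gives $\|Z'\|_\op\le CNM\sqrt{L/(bN)}$, since $b\ge NL$. By the Chernoff bound, each column receives at most $C(b/M+L)$ observations. The columns of $Z'$ therefore have length at most $C(N+NML/b)$. Now~\eqref{e:ZT} gives
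\[
\frac{\|ZZ'^\top\|_\op}{NM}\le C\Big(\frac{L\sqrt{NM}}b+\frac{LN}b+\frac{L^2NM}{b^2}\Big)\le\frac\zeta4 .
\]
Since $YY'^\top-FF^\top=ZF^\top+FZ'^\top+ZZ'^\top$, this proves~\eqref{e:rel}.

Let $V_a$ be spanned by the $r=\min\{N,\lfloor6\cdot2^a/\gamma^2\rfloor\}$ leading eigenvectors of $\hat G$. There is nothing to prove if $r=N$. Otherwise~\eqref{e:rel} gives $G\preceq2\hat G+\zeta I$ and $2\lambda_{r+1}(\hat G)\le3/(r+1)+\zeta$. For $B\in\cB_{2^a}$ we conclude that
\[
\|BQ_af\|^2\le2^a\|Q_aGQ_a\|_\op\le2^a\Big(\frac3{r+1}+2\zeta\Big)\le\gamma^2.\qedhere
\]
\end{proof}

\section*{Proof for Proposition~\ref{p:fine}}

\begin{proof}
Put $\eta=\gamma^2/8$. Fix a subspace $V$, let $Q=I-P_V$, and let $u_i$ be the $i$th slice of $Qu$. With $\Gamma_{ij}=\langle u_i,u_j\rangle$, we have
\begin{equation}\label{e:obj}
\langle XQu,Qu\rangle=\frac1N\sum_{i,j}X_{ij}\Gamma_{ij},\qquad\sum_i\Gamma_{ii}\le NE .
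\end{equation}
We first estimate this objective, uniformly in $X$.

A batch of size $b$ gives slices $u_i+\xi_i$ of $Q\Pi(Y-h)$. For a function $\psi$ of the other axes, $\langle\xi_i,\psi\rangle=\langle Z,Q\Pi(N\one_i\otimes\psi)\rangle$. By~\eqref{e:noise}, this has mean zero and variance at most $N\|\psi\|^2/b$. As $\xi_i$ lies in the range of $\Pi$, we get $\E\|\xi_i\|^2\le NM/b$. With an independent second batch,
\[
\E\big(\langle u_i+\xi_i,u_j+\xi'_j\rangle-\Gamma_{ij}\big)^2\le\frac Nb(\Gamma_{ii}+\Gamma_{jj})+\frac{N^2M}{b^2},
\]
because the three error terms are uncorrelated.

Let $\hat\Gamma_{ij}$ be the median of $CL$ independent estimates of this kind. By the Chebyshev and Chernoff bounds, w.h.p.\ all $i,j$ satisfy
\[
|\hat\Gamma_{ij}-\Gamma_{ij}|\le2\sqrt{N/b}\,\big(\Gamma_{ii}^{1/2}+\Gamma_{jj}^{1/2}\big)+2N\sqrt M/b .
\]
If $\||X|\|_\op\le\Lambda$, replacing $\Gamma$ by $\hat\Gamma$ changes the objective in~\eqref{e:obj} by at most
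\[
4\Lambda\sqrt{NE/b}+2\Lambda N\sqrt M/b .
\]
This is at most $\eta E$ for $b=\lceil C\Lambda^2N\sqrt M/(\eta^2E)\rceil$.

Start with $V=U$ and $a=0$. Using fresh batches, find $X\in\cX_{2^a}$ that maximizes the estimated objective to within $\eta E$. This convex program is solvable in polynomial time. There are two cases.

[Case 1] The estimated value is at most $6\eta E$. Then every member of $\cX_{2^a}$ has true value at most $8\eta E=\gamma^2E$. Set $V_a=V$ and increase $a$. On reaching $a=L$, set $V_L=\R^N$ and stop.

[Case 2] The estimated value exceeds $6\eta E$, so the true value exceeds $5\eta E$. Let $W$ be spanned by the eigenvectors of $X$ with eigenvalue at least $\eta$. Then $\dim W\le2^a/\eta$ and $X\preceq P_W+\eta I$, whence $\|P_WQu\|^2\ge4\eta E$. Replace $V$ by $V+W$ and repeat at the same $a$. This lowers $\|Qu\|^2$ by $\|P_{V+W}Qu\|^2\ge4\eta E$.

Case 2 occurs at most $1/(4\eta)$ times in the whole run. Hence $\dim V_a\le\dim U+2^a/(4\eta^2)$, and at most $L+1/(4\eta)$ programs are solved.
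\end{proof}

\section*{Proof for Proposition~\ref{p:core}}

\begin{proof}
Let $J$ be the least integer with $2^J\ge4\cdot32^D(L+1)^DK/\varepsilon^2$. Put $\gamma=\varepsilon/(4D(L+1)^D)$ and $a_0=\lceil J/D\rceil$. We construct subspaces $V_{d,a}$, with complementary projections $Q_{d,a}$ acting on axis $d$.

[Case A] $2^{a_0}\ge\sqrt N$. Apply Proposition~\ref{p:fine} on every axis, with $U=0$, $\Pi=I$, $h=0$ and $E=1$. Here $N\sqrt M=N^{(D+1)/2}$.

[Case B] $2^{a_0}<\sqrt N$. Take $V_{d,a}$ for $a\le a_0$ from Proposition~\ref{p:coarse}. For $a>a_0$, take it from Proposition~\ref{p:fine}, with $h=0$, $E=1$, $U=V_{d,a_0}$ and
\[
\Pi=\Pi_d=I-\prod_{j\ne d}Q_{j,a_0}.
\]
This projection has rank $M\le6D\gamma^{-2}2^{a_0}N^{D-2}$, so $N\sqrt M\le C\gamma^{-1}N^{D/2}2^{a_0/2}$.

In both cases we use $(L/\varepsilon)^{O(1)}N^{D/2}\min\{K^{1/D},\sqrt N\}$ observations, and $\dim V_{d,a}\le22\cdot2^a/\gamma^4$. Put $Q_{d,-1}=I$. The projections
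\[
\Delta_a=\prod_d(Q_{d,a_d-1}-Q_{d,a_d}),\qquad a\in\{0,\dots,L\}^D,
\]
are mutually orthogonal and sum to $I$. Let $S$ be the sum of the ranges of those with $|a|\le J$. Then
\[
\dim S\le(L+1)^D(22/\gamma^4)^D2^J=(L/\varepsilon)^{O(1)}K .
\]
Estimate each coefficient of $f$ in an orthonormal basis of $S$ by its median over $CL$ batches of size $\lceil4\dim S/\varepsilon^2\rceil$. By~\eqref{e:noise}, this gives the required $\hat u$.

It remains to bound $\langle f-P_Sf,g\rangle$ for $g\in\cP_K$ with $\|g\|_\infty\le1$. Write $f-P_Sf$ as the sum of the pieces $w=\Delta_af$ with $|a|>J$, and attach to each the index $s=(a_d-1)_d$. In Case B, merge all pieces with $\min_da_d>a_0$ into the single piece $\prod_dQ_{d,a_0}f$, with index $s=(a_0,\dots,a_0)$. This is possible because all such $a$ have $|a|>J$. Every piece now has $|s|\ge J-D$. We claim that
\begin{equation}\label{e:kill}
\|B_{d,s_d}w\|\le2\gamma\quad\text{for every }d .
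\end{equation}

For the merged piece this is Proposition~\ref{p:coarse}, since projections on the other axes commute with $B_{d,s_d}$ and do not increase norms. For $w=\Delta_af$ it is trivial if $a_d=0$. Otherwise, writing $B=B_{d,a_d-1}$,
\[
\|Bw\|\le\|BQ_{d,a_d-1}f\|+\|BQ_{d,a_d}f\| .
\]
This proves~\eqref{e:kill} in Case A, and in Case B when $a_d\le a_0$. In the remaining situation, some $j\ne d$ has $a_j\le a_0$. Then $\Delta_aQ_{j,a_0}=0$, so $\Delta_a=\Delta_a\Pi_d$, and we may replace $f$ by $\Pi_df$ in the last display. Both terms are at most $\gamma$ by Proposition~\ref{p:fine}, or by Proposition~\ref{p:coarse} for the first term when $a_d-1=a_0$.

Finally, use the identity
\[
I=\prod_d(I-B_{d,s_d})+\sum_dB_{d,s_d}\prod_{j<d}(I-B_{j,s_j}).
\]
Together with Proposition~\ref{p:corner} and~\eqref{e:kill}, it gives
\[
|\langle w,g\rangle|\le\|w\|(32^DK2^{-J})^{1/2}+2D\gamma .
\]
There are at most $(L+1)^D$ pieces, and their squared norms sum to at most $1$. By the Cauchy--Schwarz inequality, the total is at most $\varepsilon/2+\varepsilon/2$.
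\end{proof}

\section*{Proof for Theorem~\ref{t:spp}}

\begin{proof}
We first replace $g$ by a bounded array. In the latent orderings, split each side of each patch into at most $2L$ dyadic intervals. Grouping the resulting boxes by their side lengths gives $g=\sum_ag_a$, with at most $(L+1)^D$ nonnegative terms. Boxes in one group are equal or disjoint, so $\min\{g_a,2L\}$ is a combination of the same boxes. Therefore
\[
h^*=\sum_a\min\{g_a,2L\}\in\cP_{(2L)^DK},\qquad\|h^*\|_\infty\le H:=2L(L+1)^D .
\]
At each entry, either $h^*=g$ or $g\ge h^*\ge2L$. Thus $\|f-\sigma(h^*)\|_\infty\le2e^{-2L}\le2N^{-2}$.

Let $\Psi'=\sigma$ and $\cL(h)=\langle\Psi(h),1\rangle-\langle f,h\rangle$. This loss is convex, and its gradient $\sigma(h)-f$ is $1$-Lipschitz. Put $\varepsilon'=\varepsilon/(72H)$ and $\tau=\varepsilon/(48H^2)$, and start from $h_0=0$.

At step $t$, the labels $y-\sigma(h_t(x))\in[-1,1]$ are observations of $r=f-\sigma(h_t)$. Apply Proposition~\ref{p:core} to them, with $(2L)^DK$ patches and accuracy $\varepsilon'$. Set $v=H\hat u/\|\hat u\|$, or $v=0$ if $\hat u=0$, and let $h_{t+1}=(1-\tau)h_t+\tau v$. All iterates have norm at most $H$. Since $v\in S$,
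\[
\langle r,v\rangle\ge H\|\hat u\|-\varepsilon'H\ge\langle\hat u,h^*\rangle-\varepsilon'H\ge\langle r,h^*\rangle-3\varepsilon'H .
\]

Let $\delta_t=\cL(h_t)-\cL(h^*)$. Convexity gives $\delta_t\le\langle r,h^*-h_t\rangle$, and in particular $\delta_0\le H$. Smoothness then gives
\[
\delta_{t+1}\le\delta_t-\tau\langle r,v-h_t\rangle+2\tau^2H^2\le(1-\tau)\delta_t+3\tau\varepsilon'H+2\tau^2H^2 .
\]
After $t=\lceil\tau^{-1}\log(24H/\varepsilon)\rceil$ steps, $\delta_t\le\varepsilon/8$.

Because $\sigma$ is nondecreasing and $1$-Lipschitz, $\Psi(p)-\Psi(q)-\sigma(q)(p-q)\ge\frac12(\sigma(p)-\sigma(q))^2$. Hence
\[
\tfrac12\|\sigma(h_t)-\sigma(h^*)\|^2\le\delta_t+\langle f-\sigma(h^*),h_t-h^*\rangle\le\varepsilon/8+4HN^{-2}.
\]
Since $\varepsilon\ge1/N$ and $N$ is large, $\hat f=\sigma(h_t)$ has $\|\hat f-f\|^2\le\varepsilon$. The bound on the number of observations follows from $n_*(N,(2L)^DK)\le(2L)^Dn_*(N,K)$.
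\end{proof}

\section*{Proof for Proposition~\ref{p:head}}

\begin{proof}
Let $u=f-h$ and $A=16/\gamma^4$. Apply Proposition~\ref{p:fine} to both axes with $U=0$ and $\Pi=I$, so that $M=N$. Denote the resulting projections by $Q_a$ and $Q'_a$, with $Q_{-1}=Q'_{-1}=I$.

Fix $a\ge1$. Apply the tameness of $\theta$ and of $h$ with $m=2^{a-1}$, and let $P$ project onto the sum of the ranges of the two row operators. By Theorem~\ref{t:srs}, $P\in\cX_{2^a}$, so $\|PQ_au\|\le\gamma\sqrt E$. The matrix $(I-P)(\theta-h)$ has rank at most $4\kappa/2^a$. Let $R$ project onto its kernel, so that $(\theta-h)R=P(\theta-h)R$. For $w=Q_auR$ we obtain
\[
\|w\|^2=\langle w,u\rangle=\langle Pw,\theta-h\rangle+\langle w,f-\theta\rangle\le\gamma\sqrt E\cdot2\sqrt E+\gamma E .
\]
Thus $Q_au$ is within $\delta=\sqrt{3\gamma E}$ of the matrix $Q_au(I-R)$, whose rank is at most $4\kappa/2^a$. The analogous statement holds for $uQ'_a$.

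Decompose $u$ into the orthogonal blocks $(Q_{a-1}-Q_a)u(Q'_{a'-1}-Q'_{a'})$, and put $j=\max\{a,a'\}$. In orthonormal bases, a block is a matrix $T$ with at most $p=A2^j$ rows and columns. It lies within Frobenius distance $\delta$ of a matrix $T_0$ of rank at most $r=\min\{N,\lfloor8A\kappa/2^j\rfloor\}$. For $j\ge2$ this follows from the previous paragraph, and for $j\le1$ from the size of the block.

The corresponding block of $Y-h$ is $T+\Xi$. Here $\Xi$ is a centered average of matrices $y\,\varphi(x_1)\psi(x_2)^\top$, where $\varphi$ and $\psi$ are the vectors of basis functions. These matrices have norm at most $N$, and their second moments have norm at most $p$. Let $\hat T$ be a best rank-$r$ approximation of $T+\Xi$. Comparing it with $T_0$ gives
\[
\|\hat T-T\|_F^2\le\delta^2+2\sqrt{2r}\,\|\Xi\|_\op\big(\|\hat T-T\|_F+\delta\big).
\]
Hence $\|\hat T-T\|_F\le\delta+2\sqrt{2r}\,\|\Xi\|_\op$. By Theorem~\ref{t:bern}, w.h.p.
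\begin{equation}\label{e:svd}
\|\hat T-T\|_F^2\le2\delta^2+Cr\big(pL/b+N^2L^2/b^2\big).
\end{equation}
We have $rp\le8A^2\kappa$ and $r\le N$. With $b=\lceil A^2L(\kappa+N^{3/2})/(\gamma E)\rceil$, the right side is at most $C\gamma E$. Adding the $(L+1)^2$ estimated blocks to $h$ gives $\tilde h$.
\end{proof}

\section*{Proof for Proposition~\ref{p:tail}}

\begin{proof}
Let $p_1,\dots,p_N$ be the rows of $\tilde h$. For a partition $\cQ$ of some of the rows and a subspace $S$, define the \emph{scatter}
\[
\sum_{A\in\cQ}\sum_{i\in A}\dist(p_i-\bar p_A,S)^2=\sum_{A\in\cQ}\frac1{2|A|}\sum_{i,j\in A}\dist(p_i-p_j,S)^2,
\]
where $\bar p_A$ is the mean of class $A$. The scatter does not increase when $\cQ$ is refined, when rows are removed, or when $S$ is enlarged.

\paragraph{One scale.} Fix $m$ and put $r=\lfloor\kappa/m\rfloor$. Since $\theta$ is tame, there are a partition $\cQ^*$ with at most $m$ classes and a subspace $S^*$ of dimension at most $r$ whose scatter is at most $Ne$. We show how to find $CLm$ classes and a subspace of dimension at most $CL^6r$ whose scatter is at most $CL^5Ne$.

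Let $\beta=C_1L^4$, with $C_1$ large. One \emph{pass} works on a set $\Omega$ of rows, starting from $\cQ=\{\Omega\}$ and $S=0$. Let $W$ be the matrix whose row $w_i$ is the component of $p_i-\bar p_{\cQ(i)}$ orthogonal to $S$, and let $\cE=\sum_i\|w_i\|^2$ be the current scatter. While $\cE>\beta Ne$, do the following.
\begin{enumerate}
\item If the $r$ leading right singular directions of $W$ carry at least $\cE/\beta$ of the scatter, add those with nonzero singular value to $S$.
\item Otherwise refine $\cQ$ by the partition of Theorem~\ref{t:ldd}, applied to the $w_i$ with $\Delta=\sqrt{\cE/|\Omega|}$.
\end{enumerate}
Step 1 multiplies $\cE$ by at most $1-1/\beta$. Step 2 leaves scatter at most $|\Omega|\Delta^2/2=\cE/2$. The initial scatter is at most $N^{O(1)}e$, so the two steps occur $O(\beta L)$ and $O(L)$ times, respectively.

Step 2 rarely separates rows of the same true class. To see this, consider the scatter of the common refinement of $\cQ$ and $\cQ^*$ just before the step. Its component orthogonal to $S+S^*$ is at most $Ne<\cE/\beta$. Its remaining component lies in at most $r$ directions, and is less than $\cE/\beta$ because Step 1 did not apply. Draw $i$ uniformly from $\Omega$, and $j$ uniformly from the rows of $\Omega$ in the true class of $i$. Then
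\[
\E\big[\|w_i-w_j\|^2\,\one[\cQ(i)=\cQ(j)]\big]\le\frac{4\cE}{\beta|\Omega|}=\frac{4\Delta^2}\beta .
\]
By Theorem~\ref{t:ldd} and the Cauchy--Schwarz inequality, $i$ and $j$ are first separated in this step with probability at most $CL/\sqrt\beta$. For large $C_1$, they therefore survive the whole pass together with probability at least $1/2$.

Given the final $\cQ$, the probability that $i$ and $j$ are together is at most
\[
\frac1{|\Omega|}\sum_{A^*\in\cQ^*}\max_{A\in\cQ}|A\cap A^*| .
\]
This in turn is at most the fraction of $\Omega$ covered by the $m$ largest classes of $\cQ$. Keep those classes, and run a new pass on the remaining rows. The expected number of remaining rows is at least halved each time, so w.h.p.\ none is left after $CL$ passes. The kept classes and the sum of the subspaces from all passes have the announced properties. All these subspaces lie in the row space of $\tilde h$.

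\paragraph{Nesting the scales.} For $0\le a<L$, let $(\cQ_a,S_a)$ be the result for $m=2^a$. Let $R_a$ project onto $(S_a+\dots+S_{L-1})^\perp$, with $R_L=I$ and $R_{-1}=0$. Choose a representative of each class of each $\cQ_a$, uniformly and independently. Let $\rho_L(i)=i$, and let $\rho_a(i)$ be the representative of the $\cQ_a$-class of $\rho_{a+1}(i)$. Define $h_1$ to have rows
\[
(h_1)_i=\sum_{a=0}^L(R_a-R_{a-1})\,p_{\rho_a(i)} .
\]

The terms with index at most $a$ are constant on the fibers of $\rho_a$, and there are at most $CL2^a$ fibers. The other terms lie in $S_a+\dots+S_{L-1}$, which has dimension at most $CL^6\kappa/2^a$. Given $m$, choose the largest $a\le L$ with $CL2^a\le m$. If there is none, use $B=0$ and $\rank h_1\le CL^6\kappa$. This shows that $h_1$ satisfies the row condition of $CL^7\kappa$-tameness.

For uniform $i$, each $\rho_{j+1}(i)$ is uniform and independent of the representatives chosen for $\cQ_j$. Hence
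\[
\E\dist\big(p_{\rho_{j+1}(i)}-p_{\rho_j(i)},S_j\big)^2\le CL^5e .
\]
The projection $R_a$ annihilates $S_j$ for every $j\ge a$. Telescoping gives $\E\|R_a(p_i-p_{\rho_a(i)})\|^2\le CL^7e$, and summing over $a$ gives $\E\|h_1-\tilde h\|^2\le CL^8e$. The best of $CL$ independent choices of representatives attains twice this bound w.h.p. The row space of $h_1$ is contained in that of $\tilde h$.

\paragraph{Columns.} Apply the same construction to $h_1^\top$, which is within squared distance $CL^8e$ of $\theta^\top$. Transposing back gives a matrix $h$ that satisfies the column condition, with $\|h-h_1\|^2\le CL^{16}e$. Its column space is contained in that of $h_1$. Therefore $\rank((I-B)h)\le\rank((I-B)h_1)$ for every $B$, and the row condition is preserved.
\end{proof}

\section*{Proof for Proposition~\ref{p:low}}

\begin{proof}
Write $\mu_j=2f(x_j)-1$ and recode the labels as signs with conditional means $\mu_j$. It suffices to show that the risk for predicting $\mu_0$ is at least $0.4\,\delta^2$.

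\paragraph{Reduction to cumulants.} This step is the argument of~\cite{sw}. Fix the positions, and let $p$ be a multilinear polynomial of degree at most $\ell$. Expand $p$ around $\mu$. Given $z$, the labels are independent with variances at least $3/4$, so
\[
\E p(y)^2\ge\sum_{A\subseteq[n]}(3/4)^{|A|}\big(\E\partial_Ap(\mu)\big)^2 .
\]
Let $c_A=\cum(\mu_0,(\mu_j)_{j\in A})$. The moment--cumulant formula, applied to each monomial, gives
\[
\E[\mu_0p(y)]=\E[\mu_0p(\mu)]=\sum_{|A|\le\ell}c_A\,\E\partial_Ap(\mu).
\]
By the Cauchy--Schwarz inequality and $c_\emptyset=\E\mu_0$,
\begin{equation}\label{e:risk}
\E(p(y)-\mu_0)^2\ge\operatorname{Var}\mu_0-\sum_{1\le|A|\le\ell}(4/3)^{|A|}c_A^2 .
\end{equation}
Here $\operatorname{Var}\mu_0=\delta^2(1-1/k)\ge\delta^2/2$.

\paragraph{Size of a cumulant.} Let $|A|=t\ge1$ and $s=t+1$. Regard the $s$ positions as the edges of a $D$-partite hypergraph, with repetitions allowed, and let $v$ be its number of vertices. A \emph{cycle} is a set of edges covering every vertex an even number of times. The cycles form a vector space over $\mathbb F_2$; let $\nu$ be its dimension.

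Expand each $\mu_j$ in characters. This assigns a label $\chi_j\in\mathbb F_2^r$ to every edge. The cumulant of the characters vanishes in each of three situations:
\begin{enumerate}
\item some $\chi_j=0$, because that argument is constant;
\item the hypergraph is disconnected, by independence;
\item the labels at some vertex have nonzero sum, because every product of moments in the cumulant then has a zero factor.
\end{enumerate}
At most $k^\nu$ labelings remain. Each has cumulant at most $s^s$ in absolute value, since $s^s$ bounds the number of ordered partitions of $s$ elements. Thus
\[
|c_A|\le s^s\delta^sk^{\nu-s/2}.
\]
Moreover, $c_A=0$ unless the hypergraph is connected and every edge belongs to a cycle.

\paragraph{Counting vertices and cycles.} Under these two conditions we claim that
\begin{equation}\label{e:ear}
v+\nu\le Ds/2+1 .
\end{equation}
Start from a minimal nonempty cycle $F$. Its cycle space has dimension $1$, and it has at most $D|F|/2$ vertices, so it satisfies~\eqref{e:ear}.

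If $F$ is not the whole edge set, choose an edge $j\notin F$ that meets a vertex of $F$. Among cycles $\mathcal C$ containing $j$, choose one for which $F'=\mathcal C\setminus F$ is smallest. Every cycle in $F\cup F'$ contains all of $F'$ or none of it. Otherwise that cycle, or its sum with $\mathcal C$, would contradict minimality. So adding $F'$ increases $\nu$ by exactly $1$.

Each new vertex is covered by $F'$ an even number of times. On every axis, the number of incidences of $F'$ with old vertices is therefore congruent to $|F'|$ modulo $2$. There is at least one such incidence in total. Since $D\ge2$, parity forces at least two. Hence there are at most $D|F'|/2-1$ new vertices, and~\eqref{e:ear} holds for $F\cup F'$. Replacing $F$ by $F\cup F'$ and repeating proves the claim.

\paragraph{Averaging over positions.} There are at most $s^{Ds}$ patterns of equalities among the coordinates. A pattern with $v$ vertices has probability at most $N^{v-Ds}$. Since $k^2\le N$ and $\nu\ge1$, inequality~\eqref{e:ear} gives $N^vk^{2\nu}\le k^2N^{Ds/2}$. Therefore
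\[
\E c_A^2\le s^{(D+2)s}\delta^{2s}k^2(kN^{D/2})^{-s}.
\]
For $1\le t\le\ell$ we have $s^s\le(4\ell)^t$, and there are at most $n^t/t!$ sets $A$ of size $t$. The expectation of the sum in~\eqref{e:risk} is thus at most
\[
\frac{\delta^2k}{N^{D/2}}\sum_{t\ge1}\frac1{t!}\Big(\frac{4n\delta^2(4\ell)^{D+2}}{3kN^{D/2}}\Big)^t\le\frac{\delta^2(e^{1/3}-1)}{\sqrt N}\le\frac{\delta^2}{10}
\]
for $N\ge16$. This completes the proof.
\end{proof}

\end{document}
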